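# Short Proofs for the k-Cardinality Tree Problem on Node-Weighted Graphs with One Trough

Claude

*Autonomous unpublished manuscript*

**Abstract**

The node-weighted k-cardinality tree problem asks for a lightest subtree with k edges, and is NP-hard. Blum and Ehrgott proved two theorems on graphs with exactly one trough. A greedy algorithm solves the problem in $O(n^2)$ time. If the weights are distinct and $k\ge 1$, their Tree-Local-Search also solves it, in polynomial time and from any starting tree. We give short, self-contained proofs of both theorems. The first exhibits a second trough directly whenever the greedy step fails. The second replaces the structural analysis of local minima by the exchange of one specified leaf. Under the assumptions of the second theorem we also show that the search makes at most $n-1$ swaps and runs in $O(n^2k)$ time.

## 1 Introduction and Problem Formulation

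### 1.1 The Problem

Let $G=(V,E)$ be an undirected graph with $n$ nodes and weights $w:V\to\mathbb R$, and let $0\le k\le n-1$. A *k-cardinality tree* is a subtree of $G$ with $k$ edges, and hence $k+1$ nodes. Writing $\mathcal T_k$ for the set of these trees, we consider

$$\min_{T\in\mathcal T_k}\ \sum_{v\in V(T)} w(v). \tag{1}$$

A tree on $k+1$ lightest nodes of $G$ is certainly optimal, but in general no such tree exists.

### 1.2 Complexity and Algorithms

Problem (1) is NP-hard [5], as is its edge-weighted counterpart [6]. Genetic and tabu search heuristics were developed in [2], variable neighbourhood search in [3], and approximation algorithms for planar graphs in [4].

Blum and Ehrgott [2] identified a tractable class, the graphs with exactly one trough. They proved that the greedy algorithm is exact on this class [2, Theorem 2]. For distinct weights they proved the same for their local search [2, Theorem 4], whose components they then use in two metaheuristics. We know of no other proofs of these two theorems. All statement numbers and comparisons refer to the preprint version of [2].

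Troughs are called *regional minima* in mathematical morphology. Growing a region by its lowest neighbour, in the manner of Prim's algorithm, is known there and in terrain analysis as flooding [1], [7]. Lemma 1 below is a form of the familiar fact that a flood started in all regional minima rises level by level.

### 1.3 The Simplifications

We prove both theorems without using any result from the literature. The theorems, the algorithms and the notion of a trough are those of [2]. The proofs differ as follows.

- **The greedy algorithm.** The proof in [2] is already short. It rests on an adjacency lemma for sets of lightest nodes, whose hypothesis is maintained by induction. That lemma is proved by considering paths and inferring a second trough, which is not constructed. We name the trough directly. No paths are needed, and the hypothesis on the weights disappears, so there is no invariant to maintain.
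- **The local search.** Here the saving is larger. In [2], three lemmas compare the leaves, neighbours and nodes of a local minimum with those of a global one. Together with a corollary of the greedy theorem they yield an escape theorem, from which the result follows. We replace this whole chain by Lemma 2, which uses neither local minimality nor the greedy theorem.

We also use two standard devices: looking at the first position where two orderings differ, and bounding the number of exchanges by a sum of ranks.

Section 2 treats the greedy algorithm and Section 3 the local search. Section 4, which neither proof needs, sharpens the running time of the local search.

## 2 The Greedy Algorithm on Graphs with One Trough

A *neighbour* of a set $S\subseteq V$ is a node outside $S$ that is adjacent to a node of $S$.

**Definition 1** *A nonempty set $S\subseteq V$ is a **trough** if it induces a connected subgraph, its nodes all have the same weight, and every neighbour of $S$ has strictly greater weight.*

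**Lemma 1** *If $A\subsetneq V$ meets every trough of $G$, then some lightest node of $V\setminus A$ is a neighbour of $A$.*

**Proof:**

Let $C$ be a component of the subgraph induced by the lightest nodes of $V\setminus A$. By this choice, every neighbour of $C$ outside $A$ is strictly heavier than the nodes of $C$. But $C$ misses $A$, so it is not a trough. Hence $C$ has a neighbour in $A$. □

- **INPUT:** $G$, $w$ and $k$
- $A:=\{u\}$, where $u$ is a lightest node of $G$
- **WHILE** $|A|<k+1$ and $A$ has a neighbour **DO**
  - Add a lightest neighbour of $A$ to $A$
- **OUTPUT:** A spanning tree of the subgraph induced by $A$

*Algorithm 2.1: The Greedy Algorithm of [2], with ties broken arbitrarily*

**Theorem 1** ([2, Theorem 2]) *Suppose that $G$ has exactly one trough and $0\le k\le n-1$. Then Algorithm 2.1 solves (1) in $O(n^2)$ time, and its final set $A$ satisfies*

$$w(a)\le w(b)\quad\text{for all } a\in A,\ b\in V\setminus A. \tag{2}$$

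**Proof:**

The component of $u$ in the subgraph induced by the lightest nodes of $G$ is a trough, hence the only one. So Lemma 1 applies to every proper subset of $V$ containing $u$. Each step is therefore possible and adds a lightest node of all of $V\setminus A$. Thus the algorithm selects $k+1$ lightest nodes of $G$, which gives (2) and optimality.

When a node is added, we mark its neighbours and record a connecting edge for each. A step then takes $O(n)$ time, and the edges through which the nodes enter $A$ form the spanning tree. □

## 3 The Local Search Algorithm

Let $k\ge1$ and $T\in\mathcal T_k$. A *swap* $(z,x)$ deletes a leaf $z$ of $T$ and attaches a neighbour $x$ of $V(T)\setminus\{z\}$ by one edge. It is *improving* if $w(x)<w(z)$, and *best* if it minimizes $w(x)-w(z)$.

The condition $k\ge 1$ is implicit in [2], since a swap needs a remaining node to attach to. If for $k=0$ one allows the single node to be exchanged for any other, then one best swap solves the problem.

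When no improving swap exists, the search rebuilds the tree on the same nodes.

- **INPUT:** A tree $T\in\mathcal T_k$
- Let $u_1$ be a lightest node of $T$
- **FOR** $i=2,\dots,k+1$ **DO**
  - Let $u_i$ be a lightest node of $T$ that is a neighbour in $G$ of $\{u_1,\dots,u_{i-1}\}$
  - Join $u_i$ to a lightest node adjacent to it in $G$ among $u_1,\dots,u_{i-1}$
- **OUTPUT:** The resulting tree $T^{EP}$ on $V(T)$

*Algorithm 3.1: The Edge-Permutation-Algorithm (EPA) of [2]*

Each $u_i$ exists because $T$ is connected. The last node $u_{k+1}$ is a leaf of $T^{EP}$.

- **INPUT:** A tree $T\in\mathcal T_k$
- **REPEAT**
  - **IF** $T$ has an improving swap **THEN** apply a best swap to $T$
  - **ELSE IF** $T^{EP}$ has an improving swap **THEN** $T:=T^{EP}$
  - **ELSE** stop
- **OUTPUT:** $T$

*Algorithm 3.2: The Tree-Local-Search (TLS) of [2]*

In the rest of the paper $G$ has exactly one trough and distinct weights. We number the nodes so that $w(v_1)<\dots<w(v_n)$. A node without a lighter neighbour is a trough by itself, and $v_1$ is such a node. Consequently,

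$$\text{every node other than } v_1 \text{ has a lighter neighbour.} \tag{3}$$

This is the only property of $G$ that we use.

**Lemma 2** *Suppose that $G$ has exactly one trough and distinct weights, and that $k\ge1$. If $T\in\mathcal T_k$ and $V(T)\ne\{v_1,\dots,v_{k+1}\}$, then $T^{EP}$ has an improving swap that deletes $u_{k+1}$.*

**Proof:**

We need a node $x\notin V(T)$ that is lighter than $u_{k+1}$ and adjacent to one of $u_1,\dots,u_k$. Let $i\le k+1$ be the first index with $u_i\ne v_i$.

If $i=1$, let $x$ be a lighter neighbour of $u_1$, which exists by (3). It is lighter than every node of $T$, so it has the required properties.

If $i>1$, let $x=v_i$. It is the lightest node outside $\{v_1,\dots,v_{i-1}\}=\{u_1,\dots,u_{i-1}\}$, and by (3) it is a neighbour of this set. EPA did not choose it as $u_i$, so $x\notin V(T)$. The node $u_{k+1}$ is another node outside this set, so it is heavier than $x$. □

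**Theorem 2** ([2, Theorem 4]) *Suppose that $G$ has exactly one trough and distinct weights, and that $1\le k\le n-1$. From any starting tree, TLS finds an optimal solution of (1) in polynomial time.*

**Proof:**

By Lemma 2, TLS can stop only when $V(T)=\{v_1,\dots,v_{k+1}\}$, and then $T$ is optimal.

Each swap made by TLS lowers the positive integer $\sum_{v_j\in V(T)}j\le n^2$, and EPA leaves it unchanged. An iteration without a swap is either the last one or is followed by a swap. So there are $O(n^2)$ iterations, each taking polynomial time. □

The assumption of distinct weights, also made in [2], cannot be dropped. The path with weights $1,2,2,2$ has one trough, but for $k=1$ TLS stops at once when started from the last edge.

## 4 The Running Time of the Local Search

The proof of Theorem 4 in [2] states the explicit bound $O(n^2k+nk^4)$. Using the fact that TLS chooses best swaps, we obtain this bound without its second term.

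**Theorem 3** *Suppose that $G$ has exactly one trough and distinct weights, and that $1\le k\le n-1$. From any starting tree, TLS makes at most $n-1$ swaps and can be implemented in $O(n^2k)$ time.*

**Proof:**

Let $(z,x)$ be a swap that TLS applies to a tree $T$.

Suppose first that $v_1\notin V(T)$. Let $u$ be the lightest node of $T$, let $x'$ be a lighter neighbour of $u$, and let $z'$ be the heaviest leaf of $T$. There are at least two leaves, so $z'\ne u$ and $(z',x')$ is a swap. Since $(z,x)$ is best and $w(z)\le w(z')$, we get $w(x)\le w(x')<w(u)$. Thus the smallest index of a node of $T$ decreases. It is initially at most $n-k$, so $v_1$ is in the tree after at most $n-k-1$ swaps.

Now suppose that $v_1\in V(T)$, and let $v_i$ be the lightest node outside $T$. Then $w(z)>w(x)\ge w(v_i)$, so $v_1,\dots,v_{i-1}$ all stay in the tree. By (3), $(z,v_i)$ is a swap, and therefore $x=v_i$. The longest initial segment of $v_1,v_2,\dots$ contained in the tree thus grows. This can happen at most $k$ times.

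Altogether there are at most $n-1$ swaps, and hence at most $2n-1$ iterations. We build the adjacency matrix once, in $O(n^2)$ time. For a given tree we count, in $O(nk)$ time, how many tree nodes are adjacent to each outside node $x$. We can then test in constant time whether $x$ is adjacent to a tree node other than a given leaf $z$. So a best improving swap is found, or ruled out, in $O(nk)$ time. EPA takes $O(k^2)$ time by marking neighbours within $V(T)$, as in Theorem 1. Each iteration therefore takes $O(nk)$ time. □

## 5 Conclusions

Each of the two theorems of Blum and Ehrgott reduces to one observation. On a graph with one trough, the greedy algorithm can always reach a lightest remaining node, because otherwise those nodes would contain a second trough. If moreover the weights are distinct and $k\ge1$, the last node placed by EPA can be exchanged for a lighter one unless the tree is optimal. In that case the local search needs at most $n-1$ swaps.
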